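# FIRM NONEXPANSIVENESS OF PROX MAPPINGS IN HADAMARD SPACES: WHEN IT FORCES CONVEXITY, GLOBALLY AND LOCALLY

Claude

*Autonomous unpublished manuscript*

**Abstract**

Rockafellar proved that a lower semicontinuous function on $\mathbb R^n$ with a firmly nonexpansive prox mapping is convex, and suggested that his results might extend to Hilbert spaces. We determine exactly the Hadamard spaces in which this theorem holds: those whose geodesics can be prolonged with arbitrarily small error. No smoothness, local compactness or linear structure is required. In these spaces we also settle the local question. A localized prox mapping is firmly nonexpansive around a fixed point if and only if that point is a local minimizer and a Lipschitz envelope of the localized function is convex near it. The mapping then agrees, on a ball of half the radius, with the prox mapping of an explicit convex function. This property is equivalent to variational convexity under a first-order condition that is also necessary and takes the place of prox-regularity.

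**Keywords:** *prox mappings, firm nonexpansiveness, Hadamard spaces, geodesic extension, Minty range condition, Pasch–Hausdorff envelope, variational convexity*

## 1 Introduction

Let $(X,d)$ be a Hadamard space, that is, a complete CAT(0) space. Throughout, $f:X\to(-\infty,\infty]$ is lower semicontinuous (lsc) and proper. Its *prox mapping*, and the version localized to a set $B$, are

$$\operatorname{prox}_f(z)=\operatorname*{argmin}_{x\in X}\{f(x)+\tfrac12 d^2(x,z)\},\qquad \operatorname{prox}^B_f(z)=\operatorname*{argmin}_{x\in B}\{f(x)+\tfrac12 d^2(x,z)\}.\tag{1.1}$$

Only points at which $f$ is finite count as minimizers. Write $(1-t)x\oplus tz$ for the point of the geodesic $[x,z]$ at distance $t\,d(x,z)$ from $x$. A mapping $T$ from a set $D\subset X$ into $X$ is *firmly nonexpansive* if

$$d(Tz,Tz')\le d(z_t,z'_t)\quad\text{for } z,z'\in D,\ t\in[0,1],\quad\text{where } z_t=(1-t)Tz\oplus tz.\tag{1.2}$$

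This is Bruck's formulation [8], carried to geodesic spaces as in [1]. In a Hilbert space it is equivalent to the usual one. When a prox mapping is called firmly nonexpansive on a set, single-valuedness there is part of the assertion.

Convex functions have firmly nonexpansive prox mappings. In Hilbert spaces this goes back to Moreau [19]. In Hadamard spaces nonexpansiveness is due to Jost [12] and Mayer [17], and the firm version to Ariza-Ruiz, Leuştean and López-Acedo [1]. The property underlies the convergence of the proximal point iterations

$$x^{\nu+1}\in\operatorname{prox}_{\lambda_\nu f}(x^\nu)\tag{1.3}$$

in all such spaces [2, 3]. It is natural to ask whether nonconvex functions can have it too.

Rockafellar [21] showed that in $\mathbb R^n$ they cannot. Locally, he found that variational convexity [20] is sufficient, that it is not necessary in general, and that it becomes necessary under prox-regularity. He raised the possibility of an extension to Hilbert spaces. Luo, Wang and Yang [16] later showed that several notions of nonexpansiveness coincide for Euclidean prox mappings. For prox-regular functions, variational convexity was characterized through the Moreau envelope by Khanh, Mordukhovich and Phat [14], and with Khoa in infinite dimensions [13]. The global question in Hilbert spaces can be approached through conjugacy and the descriptions of prox mappings in [19, 11].

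These methods depend on linear structure. A general Hadamard space has no adequate supply of affine functions from which to build a convex minorant. Minty's theorem [18] cannot be taken for granted either; see [15] for resolvents on Hadamard manifolds and [9] for negative answers in CAT(0) spaces.

We show that the global theorem depends on a single geometric property. Call $X$ *extendable* if

$$\text{for every } p\in X \text{ and } t\in(0,1), \text{ the mapping } z\mapsto(1-t)p\oplus tz \text{ has dense range.}\tag{1.4}$$

This holds whenever every geodesic segment lies in a geodesic line. It thus covers Hilbert spaces, Hadamard manifolds, Euclidean buildings, and CAT(0) polyhedral complexes with finitely many shapes and no free faces [7]. Theorem 1 says that *firm nonexpansiveness of $\operatorname{prox}_f$ characterizes convexity in a Hadamard space if and only if the space is extendable*. A consequence is a counterpart of Moreau's characterization: in an extendable Hadamard space, the prox mappings of convex functions are exactly the firmly nonexpansive mappings that are cyclically monotone for the cost $d^2$.

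The local results, also for extendable spaces, involve the Pasch–Hausdorff envelope [22, 9.11] of $f$ over a closed ball $B$ of radius $R$:

$$h_\delta(y)=\inf_{x\in B}\{f(x)+\delta\,d(x,y)\},\qquad y\in X,\ \delta>0.\tag{1.5}$$

Theorem 2 says that if $\operatorname{prox}^B_f$ is firmly nonexpansive on $B$, then $h_\delta$ is convex on the concentric ball of radius $R-\delta$. That radius is optimal. When the center is a fixed point, a converse holds on smaller balls, and $\operatorname{prox}^B_f$ agrees with the prox mapping of a convex function on the ball of radius $R/2$. Thus, wherever proximal iterations are firmly nonexpansive around a fixed point, they are locally the iterations of a convex problem. No regularity of $f$ beyond lower semicontinuity is assumed.

Theorem 3 identifies what must be added to obtain variational convexity. It is a first-order condition, in place of the second-order condition of prox-regularity. The criteria in Theorems 2 and 3 appear to be new even in $\mathbb R^n$.

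Two facts replace duality in the proofs. One is a range theorem that passes from a single step size to all smaller ones. The other is that firm nonexpansiveness survives the passage from $f$ to $h_\delta$.

## 2 Basic constructions and their properties

We write $B(p,R)$ and $B^\circ(p,R)$ for closed and open balls, with $B^\circ(p,\infty)=X$. Convexity means convexity along geodesics. The following inequalities hold in every Hadamard space [3, 6, 7]:

$$d^2(x,(1-t)z\oplus tz')\le(1-t)d^2(x,z)+t\,d^2(x,z')-t(1-t)d^2(z,z'),\tag{2.1}$$

$$d\big((1-t)x\oplus tz,\ (1-t)x'\oplus tz'\big)\le(1-t)d(x,x')+t\,d(z,z'),\tag{2.2}$$

$$d^2(x,z')+d^2(x',z)-d^2(x,z)-d^2(x',z')\le2\,d(x,x')\,d(z,z').\tag{2.3}$$

By (2.2), the distance between two constant-speed geodesics is a convex function of time. We use two more standard facts. A continuous convex function attains its minimum on a nonempty bounded closed convex set [3, Chapter 2]. The prox mapping of a proper lsc convex function is firmly nonexpansive on $X$ [1, Proposition 3.3].

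The Moreau envelopes of $f$ are

$$e_\lambda f(z)=\inf_x\Big\{f(x)+\frac1{2\lambda}d^2(x,z)\Big\},\qquad\lambda>0.$$

Different step sizes are linked by the familiar implication

$$x\in\operatorname{prox}_f(z)\quad\Longrightarrow\quad x\in\operatorname{prox}_{\lambda f}\big((1-\lambda)x\oplus\lambda z\big)\quad\text{for }\lambda\in(0,1).\tag{2.4}$$

This needs no convexity. Put $y=(1-\lambda)x\oplus\lambda z$ and $r=d(x,z)$. For every $x'$,

$$d^2(x',z)\le\big(d(x',y)+(1-\lambda)r\big)^2\le\lambda^{-1}d^2(x',y)+(1-\lambda)r^2,$$

with equality for $x'=x$, and (2.4) follows.

**Proposition 1** (convexity of the Moreau envelope). *If $\operatorname{prox}_f$ has a nonexpansive selection $T$ on a convex set $C$, then $e_1f$ is convex on $C$ and Lipschitz on bounded subsets of $C$.*

**Proof.** Write $e=e_1f$. For $z,w\in C$,

$$e(w)-e(z)\le\tfrac12d^2(Tz,w)-\tfrac12d^2(Tz,z).\tag{2.5}$$

Since $T$ is bounded on bounded sets, this gives the Lipschitz property.

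Let $\gamma:[0,1]\to C$ be a geodesic, and let $s<t$ be points of differentiability of $\varphi=e\circ\gamma$. Put $z=\gamma(s)$, $z'=\gamma(t)$, $x=Tz$ and $x'=Tz'$. Apply (2.5) and (2.1) with $w=(1-u)z\oplus uz'$, and let $u\downarrow0$. Doing the same from the other end, we get

$$(t-s)\varphi'(s)\le\tfrac12\big[d^2(x,z')-d^2(x,z)-d^2(z,z')\big],$$

$$-(t-s)\varphi'(t)\le\tfrac12\big[d^2(x',z)-d^2(x',z')-d^2(z,z')\big].$$

By (2.3), the sum of the right sides is at most $d(x,x')d(z,z')-d^2(z,z')\le0$. Hence $\varphi'(s)\le\varphi'(t)$. Being Lipschitz, $\varphi$ is convex. □

To reach $f$ itself we need this conclusion for all small step sizes. The implication (2.4) supplies minimizers only at the points $z_\lambda$ of (1.2), so the question is whether those points are dense. For $T=(I+A)^{-1}$ in a Hilbert space, they form the range of $I+\lambda A$.

The next proof borrows from the theory of accretive operators the device of reducing the step by factors greater than $\frac12$; see [4, Chapter 3]. The classical argument applies the contraction principle to a mapping built from prolongation of segments. Here prolongations may be inexact, nonunique and discontinuous, so we estimate a residual instead.

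**Proposition 2** (range theorem). *Let $X$ be extendable, $p\in X$, $0<R\le\infty$ and $0<\delta<R$. Let $T:D\to X$ be firmly nonexpansive, where $\operatorname{cl}D\supset B^\circ(p,R)$. If $R<\infty$, assume also that $d(z,Tz)\le\delta$ on $D$. Then for every $\lambda\in(0,1)$, the set $D_\lambda=\{z_\lambda\mid z\in D\}$ satisfies*

$$\operatorname{cl}D_\lambda\supset B^\circ\big(p,\ R-(1-\lambda)\delta\big).$$

*Moreover $T_\lambda(z_\lambda)=Tz$ defines a firmly nonexpansive mapping on $D_\lambda$.*

**Proof.** By (1.2), $z_\lambda=z'_\lambda$ implies $Tz=Tz'$, so $T_\lambda$ is well defined. It is firmly nonexpansive because $(1-t)Tz\oplus tz_\lambda=z_{t\lambda}$. When $R<\infty$, it moves points by at most $\lambda\delta$.

Fix $\theta\in(\frac12,1)$, and put $c=(1-\theta)/\theta<1$ and $\kappa=c/(1-c)=(1-\theta)/(2\theta-1)$. We first show that

$$\operatorname{cl}D_\theta\supset B^\circ(p,R-\kappa\delta).\tag{2.6}$$

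Take $y$ in this ball. Let $\eta>0$ be so small that $\rho=(c\delta+2\eta)/(1-c)$ satisfies $d(p,y)+\rho<R$. We construct points $z^k\in D$ such that, with $x^k=Tz^k$,

$$d\big((1-\theta)x^k\oplus\theta z^{k+1},\ y\big)<\eta.\tag{2.7}$$

For $R=\infty$ this is possible by (1.4), (2.2) and the density of $D$.

For $R<\infty$ we also maintain $d(z^k,y)<\rho$, starting from any such $z^0\in D$. Given $z^k$, use (1.4) to find $w$ for which $m=(1-\theta)x^k\oplus\theta w$ has $d(m,y)<\eta$. Since $d(w,m)=c\,d(x^k,m)$,

$$d(w,y)<c(\delta+\rho+\eta)+\eta\le\rho.$$

Thus $w\in B^\circ(p,R)\subset\operatorname{cl}D$, and any point of $D$ close enough to $w$ serves as $z^{k+1}$.

Now put

$$m^k=(1-\theta)x^k\oplus\theta z^k\in D_\theta,\qquad n^k=(1-\theta)x^k\oplus\theta z^{k+1}.$$

By (2.2), $d(n^k,m^{k+1})\le(1-\theta)d(x^k,x^{k+1})$. Firm nonexpansiveness and (2.7) then give

$$d(x^k,x^{k+1})\le d(m^k,m^{k+1})\le d(m^k,y)+\eta+(1-\theta)d(x^k,x^{k+1}).$$

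Therefore $\theta\,d(x^k,x^{k+1})\le d(m^k,y)+\eta$, and

$$d(m^{k+1},y)\le(1-\theta)d(x^k,x^{k+1})+\eta\le c\,d(m^k,y)+2\eta.$$

It follows that $\operatorname{dist}(y,D_\theta)\le2\eta/(1-c)$. Letting $\eta\downarrow0$ proves (2.6).

Given $\lambda$, take $\theta=\lambda^{1/n}$ with $n$ large, and apply (2.6) successively to $T,T_\theta,\dots,T_{\theta^{n-1}}$. The total loss of radius is

$$\kappa\delta(1+\theta+\dots+\theta^{n-1})=\frac{(1-\lambda)\delta}{2\theta-1}.$$

This tends to $(1-\lambda)\delta$ as $n\to\infty$. □

**Proposition 3** (convexity from one step size). *Under the assumptions of Proposition 2, suppose $Tz\in\operatorname{prox}_f(z)$ for all $z\in D$. Then $f$ is convex on $C=B^\circ(p,R-\delta)$.*

**Proof.** For $\lambda\in(0,1)$, the mapping $T_\lambda$ is nonexpansive, and by (2.4) it is a selection of $\operatorname{prox}_{\lambda f}$ on $D_\lambda$. By completeness it extends nonexpansively to $\operatorname{cl}D_\lambda\supset C$. The extension is still a selection because $f$ is lsc. Proposition 1, applied to $\lambda f$, shows that $e_\lambda f$ is convex on $C$.

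It remains to check that $\sup_\lambda e_\lambda f=f$ on $C$. Clearly $e_\lambda f\le f$. Fix $z\in D$. Since $\operatorname{prox}_f(z)\ne\emptyset$, we have $f\ge\alpha-\frac12d^2(\cdot,z)$ for some real $\alpha$. If $y\in C$ and $M=\sup_\lambda e_\lambda f(y)$ is finite, then

$$\frac1{2\lambda}d^2(T_\lambda y,y)\le M-\alpha+d^2(T_\lambda y,y)+d^2(y,z).$$

Hence $T_\lambda y\to y$ as $\lambda\downarrow0$, and $f(y)\le\liminf f(T_\lambda y)\le M$. □

For finite $R$, this is useful only if $T$ moves points by less than $R$. A localized prox mapping need not do so: at a sharp minimum it may collapse the whole ball to its center. The envelope (1.5) removes this difficulty.

For the rest of the section let $B=B(\bar x,R)$ with $R<\infty$, and assume that $\inf_Bf$ is finite. Let $F$ equal $f$ on $B$ and $\infty$ elsewhere, so that $\operatorname{prox}_F=\operatorname{prox}^B_f$. Then $h_\delta$ is finite and $\delta$-Lipschitz on $X$, and $h_\delta\le F$.

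Introduce the Huber function

$$\omega(r)=\min_{0\le u\le r}\{\tfrac12u^2+\delta(r-u)\},$$

in which the unique minimizer is $u=\min\{r,\delta\}$. The triangle inequality gives

$$\tfrac12d^2(x,z)+\delta\,d(z,y)\ge\omega(d(x,y)).\tag{2.8}$$

Equality holds exactly when $z$ is the point of $[x,y]$ at distance $\min\{d(x,y),\delta\}$ from $x$. Using (2.8) in both orientations, we obtain

$$E(y):=\inf_{x\in B}\{f(x)+\omega(d(x,y))\}=e_1h_\delta(y)\quad\text{for }y\in X,\tag{2.9}$$

$$E(y)=\inf_{z\in B}\{e_1F(z)+\delta\,d(z,y)\}\quad\text{for }y\in B.\tag{2.10}$$

**Proposition 4** (passage to the Lipschitz envelope). *If $\operatorname{prox}^B_f$ is firmly nonexpansive on $B$, then for each $\delta>0$ the mapping $\operatorname{prox}_{h_\delta}$ has a firmly nonexpansive selection $S$ on $B$ with $d(y,Sy)\le\delta$.*

**Proof.** Let $T=\operatorname{prox}^B_f$ and $y\in B$. By Proposition 1, the function minimized in (2.10) is convex and continuous on $B$. Choose a minimizer $z$ and put $x=Tz$. Then

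$$f(x)+\tfrac12d^2(x,z)+\delta\,d(z,y)=E(y)\le f(x)+\omega(d(x,y)),$$

so equality holds in (2.8). Consequently there are $s\ge0$ and a geodesic $\sigma:[0,1+s]\to B$ of constant speed $a\le\delta$ with

$$\sigma(0)=x,\qquad\sigma(1)=z,\qquad\sigma(1+s)=y,\qquad a=\delta\ \text{ if }s>0.$$

Define $Sy=\sigma(s)$. Then $d(y,Sy)=a\le\delta$ and

$$h_\delta(Sy)+\tfrac12d^2(Sy,y)\le f(x)+\delta as+\tfrac12a^2=E(y).$$

By (2.9), $Sy\in\operatorname{prox}_{h_\delta}(y)$.

Let $y'$ be another point of $B$, with geodesic $\tau:[0,1+s']\to B$ of speed $b$. We may assume $s\ge s'$. What has to be shown is

$$d(\sigma(s+t),\tau(s'+t))\ge d(\sigma(s),\tau(s'))\quad\text{for }t\in[0,1].\tag{2.11}$$

The function $u\mapsto d(\sigma(u),\tau(u))$ is convex on $[0,1+s']$. Since $T$ is firmly nonexpansive, its minimum over $[0,1]$ is attained at $0$. It is therefore nondecreasing on the whole interval. This settles (2.11) when $s=s'$.

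Suppose $q=s-s'>0$. Then $a=\delta\ge b$. With $U(u,v)=d^2(\sigma(s'+u),\tau(s'+v))$, we have

$$\begin{aligned}U(q+t,t)-U(q,0)={}&\big[U(t,t)-U(0,0)\big]\\&+\big[U(q+t,t)-U(t,t)-U(q+t,0)+U(t,0)\big]\\&+\big[U(q+t,0)-U(t,0)-U(q,0)+U(0,0)\big].\end{aligned}$$

The first bracket is nonnegative, as just seen. The second is at least $-2(aq)(bt)$ by (2.3). The third is at least $2a^2qt$, because $U(u,0)-a^2u^2$ is convex in $u$ by (2.1). The total is at least $2aqt(a-b)\ge0$, which proves (2.11). □

To transfer information back from $h_\delta$ to $f$, we use proximal subgradients. Let $\sigma:[0,\ell]\to X$, with $\ell>0$, be a geodesic of constant speed $|\sigma|\ge0$ and base point $x=\sigma(0)$. We write $\sigma\in\partial^pf(x)$ if $f(x)$ is finite and

$$x\text{ is a local minimizer of }f+\frac1{2t}d^2(\cdot,\sigma(t))\text{ for some }t\in(0,\ell].\tag{2.12}$$

In a Hilbert space, with $\sigma(t)=x+tv$, this says that $v$ is a proximal subgradient in the usual sense.

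Put $\psi=\frac1{2t}[d^2(x,\sigma(t))-d^2(\cdot,\sigma(t))]$. Then (2.12) means that, for all small $\eta>0$,

$$f\ge f(x)+\psi\quad\text{on }B(x,\eta).\tag{2.13}$$

Here $\psi(x)=0$, and $\psi$ is Lipschitz on that ball with constant $L=|\sigma|+\eta/t$. In particular,

$$g\text{ convex},\ \sigma\in\partial^pg(x)\quad\Longrightarrow\quad g\ge g(x)-|\sigma|\,d(x,\cdot)\ \text{ on }X.\tag{2.14}$$

**Proposition 5** (contact with the envelope). *Let $h=h_\delta$, and let $\sigma$ have base point $x$ and speed $|\sigma|<\delta$.*

(a) *If $\sigma\in\partial^ph(x)$, then $F(x)=h(x)$ and $\sigma\in\partial^pF(x)$.*

(b) *If $\sigma\in\partial^pF(x)$ and $F\ge F(x)-\delta'd(x,\cdot)$ for some $\delta'\in(0,\delta)$, then $F(x)=h(x)$ and $\sigma\in\partial^ph(x)$.*

(c) *If $\bar x$ minimizes $f$ on $B$, then $\operatorname{prox}^B_f(z)=\operatorname{prox}_h(z)$ whenever $d(z,\bar x)<\delta$.*

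**Proof.** In (a) and (b), take $\eta$ in (2.13) small enough that $L<\delta$.

(a) We have $h\ge h(x)-L\,d(x,\cdot)$ on $B(x,\eta)$. For $x'$ outside that ball, apply this at the point of $[x,x']$ at distance $\eta$ from $x$, and then use the $\delta$-Lipschitz property. Since $F\ge h$, we get

$$F(x')+\delta\,d(x,x')\ge h(x)+(\delta-L)\min\{\eta,d(x,x')\}\quad\text{for all }x'.$$

Minimizing sequences in the definition of $h(x)$ therefore converge to $x$. Lower semicontinuity gives $F(x)=h(x)$, and then $F\ge h$ gives $\sigma\in\partial^pF(x)$.

(b) The assumed inequality yields $h(x)=F(x)$. Let $y$ satisfy $2\delta\,d(x,y)\le(\delta-\delta')\eta$. For $x'\in B(x,\eta)$,

$$F(x')+\delta\,d(x',y)\ge F(x)+\psi(x')+\delta\,d(x',y)\ge F(x)+\psi(y).$$

For all other $x'$,

$$F(x')+\delta\,d(x',y)\ge F(x)+(\delta-\delta')\eta-\delta\,d(x,y)\ge F(x)+\delta\,d(x,y)\ge F(x)+\psi(y).$$

Hence $h\ge h(x)+\psi$ near $x$.

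(c) If $x'\in B$ and $d(x',z)>\delta$, both $f(x')+\omega(d(x',z))$ and $f(x')+\frac12d^2(x',z)$ exceed their common value at $x'=\bar x$. If $d(x',z)\le\delta$, the two expressions agree. Thus $e_1h(z)=e_1F(z)$ by (2.9). Since $h\le F$, this gives $\operatorname{prox}_F(z)\subset\operatorname{prox}_h(z)$.

Conversely, let $w\in\operatorname{prox}_h(z)$. Since $\bar x$ minimizes $h$, we have $d(w,z)\le d(\bar x,z)<\delta$. Part (a), applied to the geodesic from $w$ to $z$ on $[0,1]$, gives $F(w)=h(w)$. Hence $w\in\operatorname{prox}_F(z)$. □

## 3 Main results

We begin with the global question.

**Theorem 1** (global characterization). *For a Hadamard space $X$, the following are equivalent.*

(a) *$X$ is extendable.*

(b) *A proper lsc function on $X$ is convex if and only if its prox mapping is firmly nonexpansive on $X$.*

(c) *A proper lsc function on $X$ is convex whenever its prox mapping has a firmly nonexpansive selection on a dense set.*

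(d) *For every firmly nonexpansive $T:X\to X$ and $\lambda\in(0,1)$, the mapping $z\mapsto(1-\lambda)Tz\oplus\lambda z$ has dense range.*

*If $X$ is not extendable, (b) fails for a finite continuous function.*

**Proof.** Propositions 2 and 3 with $R=\infty$ show that (a) implies (d) and (c). Applying (d) to constant mappings gives (a). Convex functions have firmly nonexpansive prox mappings, so (c) implies (b).

Suppose that (1.4) fails for some $p$ and $t$. Let $M\ne X$ be the closure of the range in question; it contains $p$. The convex function $f_0=\frac{1-t}{2t}d^2(p,\cdot)$ has $\operatorname{prox}_{f_0}(z)=(1-t)p\oplus tz$. Choose $q\notin M$, and a point $q'\notin M$ strictly between $p$ and $q$. For $K>0$ set

$$f=f_0+K\operatorname{dist}(\cdot,M\cup\{q\}).$$

Since $f\ge f_0$ with equality on $M$, we have $\operatorname{prox}_f=\operatorname{prox}_{f_0}$, which is firmly nonexpansive. For large $K$, however, $f(q')>\max\{f(p),f(q)\}$. Thus $f$ is not convex and (b) fails. □

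Part (c) allows convex prox mappings to be recognized without reference to any function. Call $T:X\to X$ *cyclically monotone* if

$$\sum_{i=0}^n\big[d^2(z^{i+1},Tz^i)-d^2(z^i,Tz^i)\big]\ge0\quad\text{whenever }z^{n+1}=z^0.\tag{3.1}$$

**Corollary 1** (Moreau's characterization in curved spaces). *Let $X$ be extendable. A mapping $T:X\to X$ is the prox mapping of a proper lsc convex function if and only if it is firmly nonexpansive and cyclically monotone.*

**Proof.** For necessity of (3.1), sum (2.5) around the cycle.

For sufficiency we use the standard potential of Rockafellar and Rüschendorf [23]. Fix $z^0$. Let $2\varphi(z)$ be the infimum of the sums in (3.1) over all finite chains from $z^0$ to $z^{n+1}=z$. Then $\varphi<\infty$, $\varphi(z^0)=0$, and

$$\varphi(w)\le\varphi(z)+\tfrac12d^2(w,Tz)-\tfrac12d^2(z,Tz)\quad\text{for all }z,w.$$

Taking $w=z^0$ shows that $\varphi$ is finite. The function $f(x)=\sup_w\{\varphi(w)-\frac12d^2(w,x)\}$ is lsc and satisfies $f(x)+\frac12d^2(x,z)\ge\varphi(z)$, with equality at $x=Tz$. So $f$ is proper and $T$ is a selection of $\operatorname{prox}_f$. By Theorem 1(c), $f$ is convex, and hence $T=\operatorname{prox}_f$. □

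We turn to localized mappings. The envelopes $h_\delta$ below are those of (1.5) for the stated ball $B$.

**Theorem 2** (local characterization). *Let $X$ be extendable and $B=B(\bar x,R)$, with $0<R<\infty$.*

(a) *If $\operatorname{prox}^B_f$ is firmly nonexpansive on $B$, then $h_\delta$ is convex on $B(\bar x,R-\delta)$ for every $\delta\in(0,R)$.*

(b) *If in addition $\operatorname{prox}^B_f(\bar x)=\bar x$, then $\bar x$ minimizes $f$ on $B$, and*

$$\operatorname{prox}^B_f=\operatorname{prox}_g\quad\text{on }B(\bar x,R/2),\tag{3.2}$$

*where $g$ is the lsc convex function equal to $h_{R/2}$ on $B(\bar x,R/2)$ and to $\infty$ elsewhere.*

(c) *Conversely, suppose that $f(\bar x)=\min_Bf<\infty$ and that, for one $\delta>0$, $h_\delta$ is convex on a ball around $\bar x$. Then for every small enough closed ball $B'$ centered at $\bar x$, $\operatorname{prox}^{B'}_f$ is firmly nonexpansive on $B'$ and fixes $\bar x$.*

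**Proof.** (a) Since $\operatorname{prox}^B_f$ has nonempty values and $B$ is bounded, $\inf_Bf$ is finite. Proposition 4 gives a firmly nonexpansive selection of $\operatorname{prox}_{h_\delta}$ on $B$ that moves points by at most $\delta$. By Proposition 3, $h_\delta$ is convex on $B^\circ(\bar x,R-\delta)$. Continuity extends this to the closed ball.

(b) Write $T=\operatorname{prox}^B_f$ and $e=e_1F$. We have $d(Tz,\bar x)\le d(z,\bar x)$ on $B$. Using (2.5) in both directions gives

$$|e(z)-e(\bar x)|\le\tfrac12d^2(z,\bar x).$$

By Proposition 1, $e$ is convex on $B$. Its derivative vanishes along every geodesic issuing from $\bar x$, so $\bar x$ minimizes it on $B$. Hence $f\ge e\ge e(\bar x)=f(\bar x)$ on $B$.

The function $g$ is convex by (a). If $d(z,\bar x)<R/2$, Proposition 5(c) gives $Tz\in\operatorname{prox}_{h_{R/2}}(z)$. Since $Tz\in B(\bar x,R/2)$, it follows that $Tz=\operatorname{prox}_g(z)$. Both mappings are continuous, so (3.2) holds on the closed ball.

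(c) Let $h_\delta$ be convex on $B(\bar x,\rho)$, with $\rho\le R$. Let $k$ equal $h_\delta$ there and $\infty$ elsewhere. Take $B'=B(\bar x,r)$ with $r<\min\{\delta,\rho/2\}$, and let $z\in B'$. Since $\bar x$ minimizes $h_\delta$, any $w$ with

$$h_\delta(w)+\tfrac12d^2(w,z)\le h_\delta(\bar x)+\tfrac12d^2(\bar x,z)$$

has $d(w,z)\le r$ and so lies in $B(\bar x,\rho)$. Together with Proposition 5(c), this gives

$$\operatorname{prox}^B_f(z)=\operatorname{prox}_{h_\delta}(z)=\operatorname{prox}_k(z).\tag{3.3}$$

The mapping $\operatorname{prox}_k$ is firmly nonexpansive and fixes $\bar x$, so it takes $B'$ into itself. Therefore it also equals $\operatorname{prox}^{B'}_f$ on $B'$. □

The radius in (a) cannot be increased, even on the line. Take $B=[-R,R]$ and $R-\delta<p<R$. Let $f(x)=(R-p)(x-p)-\frac14(x-p)^2$ on $[p,R]$, and $f=\infty$ elsewhere. Then $\operatorname{prox}^B_f\equiv p$ on $B$, while $h_\delta=f$ is strictly concave on $[p,R]$.

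Although the hypothesis of Theorem 2 concerns one step size, the convex function it produces serves for all of them.

**Corollary 2** (one convex problem for all step sizes). *In the setting of Theorem 2(b), for every $\lambda>0$,*

$$\operatorname{prox}^B_{\lambda f}=\operatorname{prox}_{\lambda g}\quad\text{on }N_\lambda=B^\circ\big(\bar x,\min\{\lambda R/2,\ R/4\}\big).$$

*If $x^0\in N_\lambda$ and all $\lambda_\nu\ge\lambda$, the iterates $x^{\nu+1}=\operatorname{prox}^B_{\lambda_\nu f}(x^\nu)$ are well defined and coincide with the proximal point iterates of $g$. They converge weakly to a minimizer of $f$ on $B$.*

**Proof.** The envelope of $\lambda f$ with constant $\lambda R/2$ is $\lambda h_{R/2}$. Apply (3.3) to $\lambda f$ with $\rho=R/2$. Each mapping $\operatorname{prox}_{\lambda_\nu g}$ fixes $\bar x$, so the iterates stay in $N_\lambda\subset N_{\lambda_\nu}$.

By Bačák's theorem [2], the proximal point iterates of a proper lsc convex function that has a minimizer converge weakly to a minimizer when $\sum\lambda_\nu=\infty$. A minimizer of $g$ minimizes $h_{R/2}$. By Proposition 5(a), applied to a constant geodesic, it minimizes $f$ on $B$. □

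Weak convergence is meant as in [2]; it is ordinary convergence when $X$ is locally compact.

We do not claim that the factor $\frac12$ in (3.2) is best, but some shrinking is unavoidable. The example below shows this. It also shows that, without extendability, a firmly nonexpansive prox mapping need not come from any convex function. It rests on a phenomenon found by Drori [10] for smooth convex functions on open convex sets.

**Example.** *There are a closed disc $B\subset\mathbb R^2$ and a proper lsc function $f$ such that $\operatorname{prox}^B_f$ is firmly nonexpansive on $B$ and fixes its center, but does not agree on $B$ with the prox mapping of any proper lsc convex function. In particular, Corollary 1 fails in the Hadamard space $B$.*

**Detail.** Consider the convex function

$$\phi(z_1,z_2)=\tfrac12\min\{z_1,0\}^2+\tfrac14\max\{z_1+z_2,0\}^2.$$

On the half-plane $H=\{z_2<3z_1\}$, its two terms are never both positive. So on $H$ the gradient $\nabla\phi$ is continuous and piecewise linear, each piece being an orthogonal projection or zero. Hence $2\nabla\phi-I$ is nonexpansive on $H$, which means that $\nabla\phi$ is firmly nonexpansive there.

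Choose a closed disc $B\subset H$ containing $u=(-1,-4)$ and $v=(1,2)$. Add a linear function to $\phi$ to obtain $\tilde\phi$ whose gradient fixes the center of $B$. Then $\nabla\tilde\phi$ maps $B$ into itself. For $f=\tilde\phi^*-\frac12|\cdot|^2$, where $*$ denotes the conjugate, we have $\operatorname{prox}_f=\nabla\tilde\phi$. Thus $\operatorname{prox}^B_f=\nabla\tilde\phi$ on $B$, and this mapping is firmly nonexpansive and cyclically monotone.

Suppose it agreed on $B$ with $\operatorname{prox}_g$ for a convex $g$. By [19], $\operatorname{prox}_g=\nabla G$ for a convex function $G$ on $\mathbb R^2$ with nonexpansive gradient. Such a function satisfies [5, Theorem 18.15]

$$G(v)-G(u)-\langle\nabla G(u),v-u\rangle\ge\tfrac12|\nabla G(v)-\nabla G(u)|^2.$$

Since $G-\phi$ is affine on $B$, the same inequality would hold for $\phi$. But $\phi(u)=\frac12$, $\nabla\phi(u)=(-1,0)$, $\phi(v)=\frac94$ and $\nabla\phi(v)=(\frac32,\frac32)$. The left side is $\frac{15}4$ and the right side is $\frac{17}4$. □

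It remains to relate Theorem 2 to variational convexity. Fix $\bar x$ with $f(\bar x)<\infty$. Let $W_\varepsilon$ consist of the geodesics $\sigma$ with $d(\sigma(0),\bar x)<\varepsilon$ and $|\sigma|<\varepsilon$, and set

$$G_\varepsilon=\{\sigma\in W_\varepsilon\mid\sigma\in\partial^pf(\sigma(0)),\ f(\sigma(0))<f(\bar x)+\varepsilon\}.$$

Following [20], we call $f$ *variationally convex at $\bar x$* (for the subgradient zero) if there are $\varepsilon>0$ and a proper lsc convex function $g$, minimized at $\bar x$, such that

$$\begin{gathered}g\le f\text{ on }B^\circ(\bar x,\varepsilon),\qquad G_\varepsilon=\{\sigma\in W_\varepsilon\mid\sigma\in\partial^pg(\sigma(0))\},\\ g(\sigma(0))=f(\sigma(0))\ \text{ for }\sigma\in G_\varepsilon.\end{gathered}\tag{3.4}$$

In $\mathbb R^n$ this agrees with the definition by general subgradients, since those are limits of proximal subgradients along which the function values converge.

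The example in [21] shows that (3.4) can fail under the hypotheses of Theorem 2(b). There may be points with small subgradients that the prox mapping never visits. The condition needed to exclude them is the following:

$$\begin{gathered}\text{for every }\delta>0\text{ there is }\varepsilon>0\text{ such that }\ f(x')\ge f(x)-\delta\,d(x,x')\\ \text{whenever }d(x',\bar x)<\varepsilon\text{ and }x=\sigma(0)\text{ for some }\sigma\in G_\varepsilon.\end{gathered}\tag{3.5}$$

This is a first-order uniformity condition, in the spirit of Spingarn's submonotonicity [24]. In a Hilbert space it follows from prox-regularity at $\bar x$ for $0$, which gives

$$f(x')\ge f(x)-|\sigma|\,|x'-x|-\tfrac r2|x'-x|^2$$

for the same points, with $r$ fixed. It also holds there for every sum of a proper lsc convex function and a $\mathcal C^1$ function. Such a sum need not be prox-regular.

**Theorem 3** (characterization of variational convexity). *Let $X$ be extendable and $f(\bar x)<\infty$. Then $f$ is variationally convex at $\bar x$ if and only if (3.5) holds and, for some closed ball $B$ centered at $\bar x$, $\operatorname{prox}^B_f$ is firmly nonexpansive on $B$ and fixes $\bar x$.*

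**Proof.** Suppose (3.4) holds. Let $\sigma\in G_\varepsilon$, $x=\sigma(0)$ and $x'\in B^\circ(\bar x,\varepsilon)$. By (2.14),

$$f(x')\ge g(x')\ge g(x)-|\sigma|\,d(x,x')=f(x)-|\sigma|\,d(x,x').$$

This gives (3.5), with $\min\{\varepsilon,\delta\}$ in place of $\varepsilon$.

Next let $B=B(\bar x,r)$ with $r<\varepsilon$. For $z\in B$ put $x=\operatorname{prox}_g(z)$. Since $\bar x$ minimizes $g$, both $d(x,\bar x)$ and $d(x,z)$ are at most $r$. The geodesic from $x$ to $z$ on $[0,1]$ therefore lies in $W_\varepsilon$ and in $\partial^pg(x)$, so $f(x)=g(x)$. As $f\ge g$ on $B$, we obtain $\operatorname{prox}^B_f(z)=\{x\}$. Thus $\operatorname{prox}^B_f$ is firmly nonexpansive on $B$ and fixes $\bar x$.

For the converse, let $R$ be the radius of $B$, and take $g$ from Theorem 2(b). Then $\bar x$ minimizes $g$, $g(\bar x)=f(\bar x)$, and $g\le f$ on $B(\bar x,R/2)$. Let $\varepsilon_1$ be supplied by (3.5) for the constant $R/4$, and put $\varepsilon=\min\{\varepsilon_1/2,R/2,1\}$. At points of $B^\circ(\bar x,\varepsilon)$ we have $\partial^pg=\partial^ph_{R/2}$ and $\partial^pf=\partial^pF$.

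Let $\sigma\in G_\varepsilon$ have base point $x$. We claim that

$$f(x')\ge f(x)-\tfrac R4\,d(x,x')\quad\text{for all }x'\in B.$$

If $d(x',\bar x)<\varepsilon_1$, this is (3.5). Otherwise $d(x,x')\ge\varepsilon_1/2\ge d(x,\bar x)$. Minimality of $\bar x$, and (3.5) applied at $\bar x$, then give

$$f(x')\ge f(\bar x)\ge f(x)-\tfrac R4\,d(x,\bar x)\ge f(x)-\tfrac R4\,d(x,x').$$

By Proposition 5(b), $g(x)=f(x)$ and $\sigma\in\partial^pg(x)$.

Finally, let $\sigma\in W_\varepsilon$ have base point $x$ and belong to $\partial^pg(x)$. Proposition 5(a) gives $f(x)=g(x)$ and $\sigma\in\partial^pf(x)$. By (2.14),

$$f(x)=g(x)\le g(\bar x)+|\sigma|\,d(x,\bar x)<f(\bar x)+\varepsilon.$$

Thus $\sigma\in G_\varepsilon$, and (3.4) is established. □

In particular, the equivalence for prox-regular functions in [21, Theorem 3] holds in every Hilbert space, with variational convexity understood as in (3.4) and with $\bar x$ required to be a fixed point. That requirement cannot be dropped. Lowering $f$ sufficiently at one other point of $B$ makes $\operatorname{prox}^B_f$ constant without changing $f$ near $\bar x$.
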